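# On the Henig relaxation of state-constrained linear control problems with a fixed dilation parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kogut, Leugering and Schiel (2016) approximate a state-constrained linear control problem by means of Henig dilating cones whose parameter $\varepsilon$ tends to zero. We study what can be achieved when $\varepsilon\in(0,1)$ stays fixed and only the normalized base of the ordering cone is changed. The spaces are reflexive, the cost is convex and coercive, the constraint is not active everywhere at the solution, and the first relaxation excludes the unconstrained minimizers. We show that the relaxed values converge if each base is generated by the preceding multiplier. Without any constraint qualification, the smaller of the constraint violations at steps $k$ and $k+1$ is $o(\varepsilon^{k/2})$. If the original problem has a multiplier, the violation and the error in the value are of exact order $\varepsilon^k$. We then prove matching worst-case lower bounds for the cone $L^2_+$. No deterministic rule that selects the bases from earlier solutions, values and multipliers improves the factor $\sqrt\varepsilon$ in the first case or the order $\varepsilon^k$ in the second. The convergence results are applied to a Neumann boundary control problem.

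**Keywords:** optimal control, state constraints, Henig dilating cone, Lagrange multipliers, convergence rates, lower bounds

## 1. Introduction

Pointwise state constraints in Lebesgue spaces are described by cones without interior points. The Slater condition is then unavailable, and a Lagrange multiplier may fail to exist in the dual space. Conical regularization removes this obstacle by enlarging the ordering cone $\Lambda$ to a solid one. The usual choice is the dilating cone $\Lambda_\varepsilon(B)$, generated by the $\varepsilon$-neighborhood of a base $B$ of $\Lambda$ (see Henig, 1982; Zhuang, 1994).

Khan and Sama (2013) analyzed this regularization and its discretization. Kogut, Leugering and Schiel (2016) used it to characterize admissibility and to approximate optimal pairs. Assuming bounded multipliers, they also derived an optimality system (see their Theorems 3, 4 and 7). Stability estimates in terms of the regularization parameter were obtained later, for instance by Jadamba, Khan and Sama (2019) for another family of dilating cones, and by Khan and Sama (2021). In this line of work, convergence comes from letting the cones shrink to $\Lambda$, so that their solidity is lost in the limit.

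The first question of this paper is whether the cones have to shrink. Kogut et al. (2016) point out that $\Lambda_\varepsilon(B)$ depends on $B$, and keep $B$ fixed. We fix $\varepsilon$ and move $B$. A nonzero multiplier of a relaxed problem is strictly positive on $\Lambda\setminus\{0\}$, so it defines a new base. Under the coercivity and nondegeneracy assumptions (A1)–(A4) below, repeating this step gives counterparts of the three theorems just mentioned for every $\varepsilon\in(0,1)$. For the better of two consecutive iterates, the constraint violation decays with factor $\sqrt\varepsilon$ per step. The factor improves to $\varepsilon$, for all iterates, if the original problem has a multiplier (Theorems 1 and 2).

Our second aim is to show that this is as far as one can go. We consider all deterministic rules that choose a base from the solutions, values and multipliers of the earlier relaxed problems. For each rule we construct two problems with $\Lambda=L^2_+(0,1)$ and a compact constraint operator, which show that neither factor can be lowered (Theorems 3 and 4). We are not aware of earlier upper or lower bounds of this kind. In the last section we return to the Neumann problem of Kogut et al. (2016).

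Several ideas come from other settings. Feeding a multiplier into the next subproblem underlies the method of multipliers (Rockafellar, 1976), and estimate (13) below resembles that of Güler (1991) for the proximal point algorithm. Adaptive outer approximations of the constraints are also used in constraint aggregation (Ermoliev, Kryazhimskii and Ruszczyński, 1997). The link between bounded regularized multipliers and the existence of an exact one is familiar from conical regularization with shrinking cones. The lower bounds use the resisting oracle principle of Nemirovsky and Yudin (1983). The interpolation step in Section 6 follows Hintermüller, Schiela and Wollner (2014).

## 2. Statement of the problem and motivation

Let $\mathbb U$, $\mathbb Y_1$, $\mathbb W$ be reflexive Banach spaces and let $\mathbb Z$ be a normed space. Let $L:\mathbb U\times\mathbb Y_1\to\mathbb Z$ and $F:\mathbb Y_1\to\mathbb W$ be bounded linear operators, $U_{ad}\subset\mathbb U$ a closed convex set, and $\Lambda\ne\{0\}$ a closed convex cone in $\mathbb W$. Let $I:\mathbb U\times\mathbb Y_1\to(-\infty,+\infty]$ be convex and lower semicontinuous. For $f\in\mathbb Z$ and $F_0\in\mathbb W$ we consider the problem
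$$I(u,y)\to\inf,\qquad L(u,y)+f=0,\quad F(y)+F_0\in\Lambda,\quad u\in U_{ad}.\tag{1}$$
We write $x=(u,y)$ and $G(x)=F(y)+F_0$, and we set
$$X=\{x:\ u\in U_{ad},\ L(x)+f=0,\ I(x)<\infty\},\qquad \Xi=\{x\in X:\ G(x)\in\Lambda\},$$
$$V_0=\inf_X I,\qquad V=\inf_\Xi I.$$
The dual cone of a cone $C$ is denoted by $C^*$. By $\Lambda^\sharp$ we denote the set of elements of $\mathbb W^*$ that are strictly positive on $\Lambda\setminus\{0\}$. Throughout the paper we assume:

**(A1)** (Coerciveness) $X\neq\emptyset$, and the sets $\{x\in X: I(x)\le\lambda\}$ are bounded.

**(A2)** (Existence of a base) $\Lambda^\sharp\neq\emptyset$.

**(A3)** (Nondegeneracy) If $\Xi\ne\emptyset$, then (1) has a solution $\bar x$ with $G(\bar x)\neq0$.

The sets in (A1) are weakly compact. Hence every minimization problem below has a solution as soon as it has an admissible point. Kogut et al. (2016) require coerciveness only on one relaxed admissible set. We require it on $X$ because the base will vary. Condition (A3) is automatic for two-sided constraints whose bounds do not coincide identically. We need neither compactness of $F$ nor differentiability of $I$.

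**Definition 1** *Let $C\subset \mathbb W$ be a closed convex cone such that $V_C=\inf\{I(x):x\in X,\ G(x)\in C\}$ is finite. A multiplier of this problem is an element $\mu\in C^*$ satisfying*
$$I(x)-\langle\mu,G(x)\rangle\ge V_C\qquad\forall\,x\in X.\tag{2}$$

It follows that $\langle\mu,G(x)\rangle=0$ at every solution. This is the saddle-point form of the optimality system of Kogut et al. (2016), whose multiplier has the opposite sign. A multiplier exists under the Slater condition, that is, if $G(x)\in\operatorname{int}C$ for some $x\in X$ (Luenberger, 1969, Section 8.3).

**Definition 2** *A base functional is an element $b\in\Lambda^\sharp$ with $\|b\|=1$. For $\varepsilon\in(0,1)$, the Henig dilating cone of the base $B=\{\eta\in\Lambda:\langle b,\eta\rangle=1\}$ is*
$$\Lambda_\varepsilon(b)=\operatorname{cl}\operatorname{cone}\big(B+\{v:\|v\|\le\varepsilon\}\big).$$

The normalization prevents a decrease of $\varepsilon$ from being hidden in a rescaling of $B$. For $\Lambda=L^2_+$ we have $\inf_{\eta\in B}\|\eta\|=1$, so $(0,1)$ is the whole range of parameters admitted by Kogut et al. (2016). We recall the standard description of these cones.

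**Lemma 1** *For every base functional $b$,*
$$\Lambda_\varepsilon(b)=\{z:\ \|z-\eta\|\le\varepsilon\langle b,\eta\rangle\ \text{ for some }\eta\in\Lambda\},\tag{3}$$
$$\Lambda_\varepsilon(b)^*=\{\mu:\ \mu-\varepsilon\|\mu\|b\in\Lambda^*\}.\tag{4}$$
*In particular, $\Lambda\setminus\{0\}\subset\operatorname{int}\Lambda_\varepsilon(b)$ and $b\in\Lambda_\varepsilon(b)^*$.*

PROOF The right-hand side of (3) is the cone of Definition 2 before the closure is taken. Let $z_n\to z$, with associated elements $\eta_n$. Then $(1-\varepsilon)\|\eta_n\|\le\|z_n\|$, and any weak cluster point of $\{\eta_n\}$ is associated with $z$. So this cone is closed. The infimum of $\mu$ over the ball in (3) equals $\langle\mu-\varepsilon\|\mu\|b,\eta\rangle$, which gives (4). □

By (4), every nonzero multiplier of a relaxed problem becomes a base functional after normalization. This suggests the procedure of the next section.

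## 3. Henig relaxation with moving bases

Fix $\varepsilon\in(0,1)$. For base functionals $b_1,b_2,\dots$ we consider the problems
$$V_k=\inf\{I(x):\ x\in X,\ G(x)\in\Lambda_\varepsilon(b_k)\}.\tag{$P_k$}$$
From now on we also assume:

**(A4)** (Starting condition) No minimizer $x_0$ of $I$ on $X$ satisfies $G(x_0)\in\Lambda_\varepsilon(b_1)$.

**Remark 1** Such a $b_1$ exists whenever $V>V_0$, that is, whenever the state constraint is not redundant. Indeed, the points $G(x_0)$ then form a weakly compact convex set disjoint from $\Lambda$. Some element of $\Lambda^*$ is at most $-1$ on this set. Adding a small element of $\Lambda^\sharp$ and normalizing, we obtain $\langle b_1,G(x_0)\rangle<0$ for all $x_0$. By Lemma 1, this implies (A4) for every $\varepsilon\in(0,1)$.

The *multiplier rule for the bases* is the following procedure. If $(P_k)$ violates the Slater condition, stop. Otherwise take any solution $x_k$ and any multiplier $\mu_k$ of $(P_k)$, and put
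$$b_{k+1}=\mu_k/\|\mu_k\|.\tag{5}$$
We use the notation
$$z_k=G(x_k),\qquad d_k=\operatorname{dist}(z_k,\Lambda),\qquad M_k=\|\mu_k\|,\qquad \Delta_k=V-V_k.$$
By (3), we can choose $\eta_k\in\Lambda$ with
$$d_k\le\|z_k-\eta_k\|\le r_k:=\varepsilon\langle b_k,\eta_k\rangle .$$

**Lemma 2** *There is $m_0>0$ such that $M_k\ge m_0$ and $d_k>0$ at every step performed. In particular, (5) is well defined. If $\Xi\neq\emptyset$, the procedure never stops, and*
$$\Delta_k\ge\sigma\varepsilon^kM_k,\qquad\text{where }\ \sigma=\langle b_1,G(\bar x)\rangle>0.\tag{6}$$

PROOF By (A4), $V_1>V_0$. Suppose that $V_k\ge V_1$. Testing (2) with a fixed minimizer $x_0$ gives
$$M_k\ge m_0:=(V_1-V_0)/\|G(x_0)\|.$$
Thus $b_{k+1}$ is defined, and (4) yields
$$b_{k+1}-\varepsilon b_k\in\Lambda^*.\tag{7}$$
If step $k+1$ is performed, then $V_{k+1}-V_k\ge M_k\langle b_{k+1},z_{k+1}\rangle\ge0$, which continues the induction.

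If $\Xi=\emptyset$, then clearly $d_k>0$. Otherwise $\bar x$ is a Slater point of every $(P_k)$. Testing (2) with $\bar x$ and iterating (7) gives (6). Hence $V_k<V$, and $x_k\notin\Xi$. □

All our upper estimates rest on the following monotonicity property.

**Lemma 3** *If steps $k$ and $k+1$ are performed, then*
$$\frac{1-\varepsilon}{\varepsilon}M_kr_{k+1}\le\langle\mu_k,z_{k+1}\rangle\le V_{k+1}-V_k\le(1-\varepsilon)M_{k+1}r_k.\tag{8}$$
*Consequently, the positive numbers $g_k=\varepsilon^kM_k/r_k$ are nondecreasing, and*
$$V_{k+1}-V_k\ge g_k\big(\varepsilon^{-k-1}-\varepsilon^{-k}\big)r_kr_{k+1}.\tag{9}$$

PROOF The first inequality in (8) follows from
$$\langle b_{k+1},z_{k+1}\rangle\ge\langle b_{k+1},\eta_{k+1}\rangle-r_{k+1}=(\varepsilon^{-1}-1)r_{k+1}.$$
The second is (2) for $(P_k)$ at $x_{k+1}$. Using (7) twice, we get
$$\langle b_{k+2},z_k\rangle\ge\varepsilon^2\langle b_k,\eta_k\rangle-r_k=-(1-\varepsilon)r_k.$$
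The third inequality now follows from (2) for $(P_{k+1})$ at $x_k$. Comparing the two ends of (8) gives $g_k\le g_{k+1}$. Substituting $M_k=g_k\varepsilon^{-k}r_k$ in the left end gives (9). □

**Theorem 1** *Assume (A1)–(A4) and let the bases be chosen by (5). Then $\Xi\neq\emptyset$ if and only if the procedure never stops and $\sup_kV_k<\infty$. In this case $V_k\uparrow V$, the sequence $\{x_k\}$ is bounded, its weak cluster points solve (1), and*
$$\sum_{k\ge1}\varepsilon^{-k}d_kd_{k+1}\le\frac{\varepsilon\,(V-V_1)}{(1-\varepsilon)g_1}.\tag{10}$$
*In particular, $\min\{d_k,d_{k+1}\}=o(\varepsilon^{k/2})$.*

*If instead $d_*:=\inf_{x\in X}\operatorname{dist}(G(x),\Lambda)>0$, then at every step performed*
$$V_k\ge V_1+g_1d_*^2\big(\varepsilon^{-k}-\varepsilon^{-1}\big).$$

PROOF If $\Xi\ne\emptyset$, the procedure never stops and $V_k\le V<\infty$. Conversely, suppose that it never stops and that $\{V_k\}$ is bounded. Summing (8) and using $M_k\ge m_0$, we find $\sum r_k<\infty$, so $d_k\to0$.

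By (A1), $\{x_k\}$ lies in a weakly compact subset of $X$. By weak lower semicontinuity, every weak cluster point $x$ satisfies $\operatorname{dist}(G(x),\Lambda)=0$ and $I(x)\le\lim V_k$. Hence $x\in\Xi$ and $V\le I(x)\le\lim V_k\le V$. Both estimates follow by summing (9), since $g_k\ge g_1$ and $r_k\ge d_k$. □

**Remark 2** Suppose that step $k$ uses its own parameter $\varepsilon_k\in(0,1)$, and put $\pi_k=\varepsilon_1\cdots\varepsilon_k$. The same proofs give (8) with $\varepsilon_{k+1}$ in place of $\varepsilon$, and (6), (9) with $\pi_k$ in place of $\varepsilon^k$. For $\Xi\ne\emptyset$ it follows that *$V_k\to V$ if and only if $\pi_k\to0$.* Necessity is seen from (6). If $\pi_k\to0$, then (9) forces $\liminf d_k=0$, and the argument above applies along a subsequence.

For pointwise constraints, the update can be computed from the state alone.

**Lemma 4** *Let $\mathbb W=L^2$ and $\Lambda=L^2_+$ over a $\sigma$-finite measure space, and let $b$ be a base functional. Let $z\in\Lambda_\varepsilon(b)\setminus\Lambda$, and let $\mu\in\Lambda_\varepsilon(b)^*\setminus\{0\}$ satisfy $\langle\mu,z\rangle=0$. Then*
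$$\mu/\|\mu\|=\max\{\varepsilon b,\,-z/r\},\tag{11}$$
*where $r$ is the unique positive number for which the right-hand side has norm one.*

PROOF Put $w=\mu/\|\mu\|$, take $\eta$ as in (3), and let $r=\varepsilon\langle b,\eta\rangle$. Then $r>0$ and
$$0=\langle w,z\rangle=\langle w-\varepsilon b,\eta\rangle+\big(r-\langle w,\eta-z\rangle\big).$$
Both terms are nonnegative, so both vanish. Thus $\eta-z=rw$, and the nonnegative functions $w-\varepsilon b$ and $w+z/r=\eta/r$ have product zero. This is (11).

The right-hand side of (11) is pointwise monotone in $r$. Two admissible values of $r$ therefore give the same function. This function exceeds $\varepsilon b$ on a set of positive measure, and there it determines $r$. □

## 4. Asymptotic analysis of the relaxed values and multipliers

We call $I$ *strongly convex* with respect to a seminorm $|\cdot|$ if
$$I(sx+(1-s)x')\le sI(x)+(1-s)I(x')-s(1-s)|x-x'|^2$$
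for all $x,x'\in X$ and $s\in[0,1]$. Since $x_k$ minimizes the left-hand side of (2), we then have
$$I(x)-\langle\mu_k,G(x)\rangle\ge V_k+|x-x_k|^2\qquad\forall\,x\in X.\tag{12}$$
In particular, $|x_k-\bar x|^2\le\Delta_k$ if $\Xi\ne\emptyset$.

**Theorem 2** *Assume (A1)–(A4), let $\Xi\ne\emptyset$, and let the bases be chosen by (5).*

*(i) If (1) has no multiplier, then $M_k\to\infty$ and $\varepsilon^{-k}\Delta_k\to\infty$.*

*(ii) If (1) has a multiplier, let $\bar M$ be the least norm of a multiplier. Then $\bar M>0$, the limit $g=\lim g_k$ is finite, and*
$$M_k\to\bar M,\qquad\varepsilon^{-k}\Delta_k\to\bar M^2/g,\qquad\varepsilon^{-k}d_k\to\bar M/g.$$
*Every weak cluster point of $\{\mu_k\}$ is a multiplier of least norm. If $\mathbb W$ is a Hilbert space, the whole sequence converges strongly.*

*(iii) If (1) has a multiplier and $I$ is strongly convex, then $\sum_k\varepsilon^{-k}|x_k-\bar x|^2<\infty$.*

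PROOF We have $\mu_k\in\Lambda^*$ and $V_k\to V$. Passing to the limit in (2) shows that every weak limit of a subsequence of $\{\mu_k\}$ is a multiplier of (1). Together with reflexivity and (6), this proves (i).

(ii) The multipliers form a closed convex set, so there is one of least norm, say $\bar\mu$. It is nonzero because $V>V_0$. By (2),
$$\Delta_k\le-\langle\bar\mu,z_k\rangle\le\bar Md_k\le\bar Mr_k .$$
With (6), this gives $g_k\le\bar M/\sigma$, so $g<\infty$. Dividing (9) by $\Delta_k\Delta_{k+1}$, we obtain
$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{g_k}{\bar M^2}\big(\varepsilon^{-k-1}-\varepsilon^{-k}\big).$$
Hence
$$\Delta_k\le\frac{\bar M^2}{g_n(\varepsilon^{-k}-\varepsilon^{-n})}\qquad\text{for }k>n.\tag{13}$$
Letting first $k$ and then $n$ tend to infinity gives $\limsup g\varepsilon^{-k}\Delta_k\le\bar M^2$. By (6), $\{\mu_k\}$ is bounded. Its weak cluster points are multipliers, so $\liminf M_k\ge\bar M$.

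On the other hand, $r_{k+1}\ge\varepsilon^{k+1}M_{k+1}/g$. Summing (8) from $k$ to infinity therefore gives
$$g\,\varepsilon^{-k}\Delta_k\ge(1-\varepsilon)\sum_{j\ge0}\varepsilon^jM_{k+j}M_{k+j+1}.$$
It follows that $g\varepsilon^{-k}\Delta_k\to\bar M^2$. Separating the term $j=0$, we also get
$$\bar M^2\ge(1-\varepsilon)\bar M\limsup M_k+\varepsilon\bar M^2,$$
so $M_k\to\bar M$. The limit of $\varepsilon^{-k}d_k$ follows from $\Delta_k/\bar M\le d_k\le r_k=\varepsilon^kM_k/g_k$. In a Hilbert space $\bar\mu$ is unique, and weak convergence together with convergence of the norms implies strong convergence.

(iii) By (12), (8) and the bound $r_k=O(\varepsilon^k)$,
$$\begin{aligned}|x_{k+1}-x_k|^2&\le(1-\varepsilon)\big(M_{k+1}r_k-\varepsilon^{-1}M_kr_{k+1}\big)\\&=(1-\varepsilon)\varepsilon^{-k-1}r_kr_{k+1}(g_{k+1}-g_k)\le C\varepsilon^k(g_{k+1}-g_k).\end{aligned}$$
Thus the numbers $a_k=\varepsilon^{-k/2}|x_{k+1}-x_k|$ are square summable. Since $|x_k-\bar x|\to0$, we have $\varepsilon^{-k/2}|x_k-\bar x|\le\sum_{j\ge0}\varepsilon^{j/2}a_{k+j}$. Young's inequality for convolutions finishes the proof. □

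**Remark 3** In case (ii), let $\mathbb W$ be a Hilbert space and let $\hat x\in\Xi$ satisfy $\langle\bar\mu,G(\hat x)\rangle>0$. Then $\inf_k\langle b_k,G(\hat x)\rangle>0$. By (3), one fixed ball around $G(\hat x)$ lies in all the cones $\Lambda_\varepsilon(b_k)$. The Slater condition thus holds uniformly in $k$. If $\Lambda$ is not solid, these cones do not converge to $\Lambda$ in the sense of Kuratowski, which is the property used by Kogut et al. (2016).

## 5. Lower bounds for an arbitrary choice of bases

Some restriction on the choice of bases is needed for a lower bound. If a multiplier $\bar\mu$ of (1) were known, a base functional close to $\bar\mu/\|\bar\mu\|$ would make a single relaxation arbitrarily accurate, by (2) and (A1). We allow the following information.

**Definition 3** *The record of $(P_k)$ consists of its value, the set of pairs $(x,G(x))$ where $x$ is a solution, and the set of its multipliers. A selection rule consists of a base functional $b_1$ and of arbitrary maps that assign a base functional $b_{k+1}$ to the records of $(P_1),\dots,(P_k)$.*

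The multiplier rule (5) is an example. We keep the notation $x_k$, $d_k$, $\Delta_k$ for any selection rule.

In this section $\mathbb W=L^2(0,1)$, $\Lambda=L^2_+(0,1)$, and $\mathbb U=\mathbb Y_1=\mathbb Z=\ell^2$. The state equation is $y=u$, so we identify $X$ with $U_{ad}$. We use Lyapunov's convexity theorem in the following form (see Rudin, 1991, Theorem 5.5). Given finitely many functions $\phi\in L^1(0,1)$ and $\theta\in(0,1)$, there is a measurable set $T$ such that $\int_T\phi=\theta\int_0^1\phi$ for all of them.

Both lower bounds come from one construction. The controls in $U_{ad}$ have, among their coordinates, nonnegative numbers $t,u_1,u_2,\dots$, and
$$G(u)=\varphi_0-t\mathbf 1+\sum_{i\ge1}\frac{u_i}{s_i}\,\varphi_i.\tag{14}$$
The following data are fixed independently of the rule:

- the cost, and a compact convex set $U_{ad}$;
- compact convex sets $U^k\subset U_{ad}$ on which $u_i=0$ for $i>k$;
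- positive numbers $s_i$ and $\alpha_i$;
- a function $\varphi_0\ge0$ vanishing outside $T_0=(0,1/4)$.

Let $(P_k')$ be the problem $(P_k)$ with $U^k$ in place of $U_{ad}$. It involves only $\varphi_0,\dots,\varphi_k$. In each example we shall verify two properties:

**(a)** $(P'_k)$ satisfies the Slater condition, its solutions have $t>0$, and its multipliers are nonzero.

**(b)** $(P_k)$ and $(P'_k)$ have the same record.

Put $\theta_k=1/(2(k+1)(k+2))$, so that $\theta_0=|T_0|$ and $\sum_{k\ge0}\theta_k=1/2$. We define $\varphi_k$ inductively. Suppose that $(P'_j)$ has been defined for $j<k$, and that its multipliers are positive multiples of one unit vector $w_j$. Let $b_k$ be the base functional that the rule assigns to the records of these problems. Choose $T_k$ by Lyapunov's theorem for $\theta_k$ and the functions $\mathbf 1,b_k^2,b_kw_1,\dots,b_kw_{k-1}$, and set
$$\varphi_k=\alpha_k\theta_k^{-1}\,b_k\mathbf 1_{T_k}.$$
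Then
$$\langle b_k,\varphi_k\rangle=\alpha_k,\qquad\|\varphi_k\|=\alpha_k\theta_k^{-1/2},\qquad\langle w_j,\varphi_k\rangle=\alpha_k\langle w_j,b_k\rangle\le\alpha_k\quad(j<k).\tag{15}$$
We have $G(u)\ge-t$ everywhere, with equality outside the union of the sets $T_i$. This union has measure at most $1/2$. By (a), Lemma 4 therefore applies to a solution of $(P_k')$. It shows that all multipliers of $(P'_k)$ have one direction $w_k$, and the induction continues.

For every multiplier $\mu$ of $(P'_k)$, relations (4) and (15) give
$$\langle\mu,\varphi_k\rangle\ge\varepsilon\alpha_k\|\mu\|,\qquad\langle\mu,\varphi_i\rangle\le\alpha_i\|\mu\|\quad(i>k).\tag{16}$$
Moreover, (11) gives $w_k\le\varepsilon b_k+t/r$, whence $t/r\ge1-\varepsilon$. It also gives $w_k\ge t/r$ outside $T:=\bigcup_{i\ge0} T_i$. Hence
$$\|\mu\|\le\frac{2}{1-\varepsilon}\int_0^1\mu.\tag{17}$$
Once (b) is known, induction shows that the rule, applied to the complete problem, produces exactly the functionals $b_k$ used in the construction.

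Our first example shows that no selection rule improves the orders in Theorem 2(ii) or the summability in Theorem 2(iii).

**Theorem 3** *Let $\varepsilon\in(0,1)$ and let $\{\omega_k\}$ be a summable sequence of positive numbers. There is $c>0$ with the following property. For every selection rule there is a problem (1) satisfying (A1)–(A4), with compact $F$, compact $U_{ad}$ and a cost $I(u)=\|u-u_d\|^2$, which has a solution $\bar u$ and a multiplier $0\le\bar\mu\le4$, and for which the solutions $u^k$ of $(P_k)$ satisfy*
$$\Delta_k\ge c\,\varepsilon^k,\qquad d_k\ge c\,\varepsilon^k,\qquad\|u^k-\bar u\|^2\ge c\,\omega_k\varepsilon^k\qquad\forall\,k\ge1.$$

PROOF We replace $\omega_k$ by the larger summable sequence $\sum_i\omega_i\varepsilon^{|k-i|/2}$ and rescale. We may thus assume that $\sum_{k\ge1}\omega_k=1/2$ and $\varepsilon^{1/2}\le\omega_{k+1}/\omega_k\le\varepsilon^{-1/2}$. Define $a>0$ by
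$$a\Big(1+\sup_{k\ge1}\varepsilon^{k-1}\theta_k^{-1/2}\Big)=\frac{1-\varepsilon}2,$$
and put
$$\varphi_0=a\mathbf 1_{T_0},\qquad 2s_k^2=a\varepsilon^k\omega_k,\qquad\alpha_k=a\varepsilon^{k-1}\Big(1-\sum_{1\le i<k}\omega_i\Big).$$
The sequence $\{\alpha_k\}$ decreases, and
$$\varepsilon\alpha_k-2s_k^2=\alpha_{k+1}\ge a\varepsilon^k/2.\tag{18}$$
For $u=(t,u_1,u_2,\dots)$ write $\lambda_i=u_i/s_i$, and let
$$I(u)=(t-1)^2+\sum_iu_i^2,\qquad U_{ad}=\Big\{0\le t\le1,\ \lambda_i\ge0,\ \sum_i\lambda_i\le1\Big\}.$$
Let $U^k$ be the part of $U_{ad}$ where $u_i=0$ for $i>k$. The set $U_{ad}$ is compact because $\sum s_i^2<\infty$. By (15), $\|\varphi_k\|^2/s_k^2\le Ck^2\varepsilon^{k/2}$, so the linear part $F$ of (14) is a Hilbert–Schmidt operator.

*Property (a).* The control $u=0$ is a Slater point. By (4), the function $\nu=\varepsilon b_k+(1-\varepsilon)\mathbf 1$ belongs to $\Lambda_\varepsilon(b_k)^*$, since $\|\nu\|\le1$. By the choice of $a$, every admissible point of $(P'_k)$ satisfies
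$$0\le\langle\nu,G(u)\rangle\le(1-\varepsilon)(1/2-t).$$
Thus $t\le1/2$. This also excludes the unconstrained minimizer $u_d=(1,0,0,\dots)$, so (A4) holds.

By (3) and (15), the control with $t=\varepsilon\alpha_k$, $\lambda_k=1$ and all other $\lambda_i=0$ is admissible. The value $V'_k$ of $(P'_k)$ therefore satisfies
$$1-V_k'\ge2\varepsilon\alpha_k-(\varepsilon\alpha_k)^2-s_k^2\ge\alpha_{k+1}.\tag{19}$$
Hence the solution $u^k$ has $0<t^k\le1/2$. If $\mu$ is a multiplier, $t^k$ minimizes $(t-1)^2+t\int\mu$ on $[0,1]$. So $\|\mu\|\ge\int\mu=2(1-t^k)\ge1$.

*Property (b).* Let $\mu$ be a multiplier of $(P'_k)$, and put $\mathcal L=I-\langle\mu,G\rangle$. The variables $t$ and $\lambda$ separate in $\mathcal L$. The derivative of $-\mathcal L$ in $\lambda_i$ at $u^k$ is
$$p_i=\langle\mu,\varphi_i\rangle-2s_i^2\lambda_i^k.$$
Since $u^k$ minimizes $\mathcal L$ on $U^k$,
$$\sum_{i\le k}p_i\lambda_i^k=\max\{0,p_1,\dots,p_k\}.\tag{20}$$
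From (16), (18) and $\|\mu\|\ge1$ we obtain
$$p_k\ge\|\mu\|(\varepsilon\alpha_k-2s_k^2)=\|\mu\|\alpha_{k+1}\ge p_i\qquad\forall\,i>k.$$
The maximum in (20) is thus unchanged when all the $p_i$ are included. By convexity, $u^k$ minimizes $\mathcal L$ on $U_{ad}$. So $u^k$ is the unique solution of $(P_k)$, and $\mu$ is a multiplier of $(P_k)$. Conversely, since the values agree, every multiplier of $(P_k)$ is one of $(P'_k)$.

*The estimates.* Outside $T$ we have $G(u)=-t$. Hence (1) has the solution $\bar u=0$, with $V=1$ and $G(\bar u)=\varphi_0\ne0$. Put $T^c=(0,1)\setminus T$ and $\bar\mu=2\cdot\mathbf 1_{T^c}/|T^c|$. Then $0\le\bar\mu\le4$, and $\bar\mu$ is a multiplier because $I(u)+2t\ge1$. By (18) and (19), $\Delta_k\ge a\varepsilon^k/2$, and (2) gives $d_k\ge\Delta_k/4$.

Finally, $p_k>0$, so (20) forces $\sum_{i\le k}\lambda^k_i=1$. Since $s_{i+1}^2\le\sqrt\varepsilon\,s_i^2$, the Cauchy–Schwarz inequality gives
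$$\|u^k\|^2\ge\Big(\sum_{i\le k}s_i^{-2}\Big)^{-1}\ge(1-\sqrt\varepsilon)s_k^2=\tfrac12(1-\sqrt\varepsilon)\,a\,\omega_k\varepsilon^k.\qquad\square$$

The second example shows that, without a multiplier, the factor $\sqrt\varepsilon$ of Theorem 1 cannot be lowered by any selection rule.

**Theorem 4** *Let $\varepsilon\in(0,1)$, $0<q<\sqrt\varepsilon$ and $0<\rho<1$. There is $c>0$ with the following property. For every selection rule there is a problem (1) satisfying (A1)–(A4), with $\Xi\neq\emptyset$, compact $F$, compact $U_{ad}$ and a linear cost, such that for every choice of solutions of $(P_k)$*
$$d_k\ge c\,q^k,\qquad\Delta_k\ge c\,\rho^k\qquad\forall\,k\ge1.$$

PROOF Put $\kappa=q\sqrt\varepsilon$, so that $q^2<\kappa<\varepsilon$. Choose an integer $n$ so large that, with $Q=q^n$,
$$24\,Q^2\le(1-\varepsilon)\kappa^n,\qquad\rho^n\le1/2.\tag{21}$$
Then $Q\le1/4$. We group the steps into blocks of length $n$. Step $k\ge0$ belongs to block $l_k=\lceil k/n\rceil$. Let $\varphi_0=0$, and for $k\ge1$ let $s_k=1/k$ and $\alpha_k=Q^{l_k}\kappa^{k-nl_k-1}$. Within a block $\alpha_{k+1}=\kappa\alpha_k$, and always
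$$Q^{l_k}/\varepsilon<\alpha_k\le Q^{l_k}\kappa^{-n}.\tag{22}$$

The controls are $u=(v,t,u_1,u_2,\dots)$, and $I(u)=v$. For $i\ge0$ and $l\ge l_i$ define
$$A_{l,i}=(-2^{-l},\,Q^l,\,s_ie_i),$$
where $e_i$ is the $i$-th unit sequence and $s_0e_0:=0$. Thus $G(A_{l,i})=\varphi_i-Q^l\mathbf 1$. Let $U_{ad}$ be the closed convex hull of these points. It is compact, since they form a relatively compact set. Let $U^k$ be the convex hull of the points with $i\le k$ and $l\le l_k$, which we call the generators of $U^k$. By (15) and (22), $F$ is a Hilbert–Schmidt operator.

Define $\gamma\in(0,1)$ by $Q^\gamma=1/2$. Then $U_{ad}$ lies in the closed convex set $\{t\ge0,\ v\ge-t^\gamma\}$. Admissible points of (1) have $t=0$, and hence $v\ge0$. The point $\lim_lA_{l,1}$ is admissible, has cost zero, and is mapped by $G$ to $\varphi_1\neq0$. So $V=0$ and (A3) holds. The only unconstrained minimizer is $A_{0,0}$. Since $G(A_{0,0})=-\mathbf 1$ lies in no cone $\Lambda_\varepsilon(b)$, (A4) holds too.

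*Property (a).* By (3), (15) and (22), $A_{l_k,k}$ is a Slater point of $(P'_k)$. Moving it slightly towards $A_{0,0}$ shows that the value of $(P'_k)$ satisfies
$$V'_k<-2^{-l_k}.\tag{23}$$
On $U^k$ we have $t\ge Q^{l_k}>0$. The multipliers are nonzero because $A_{0,0}$ is not admissible.

*Property (b).* Let $\mu$ be a multiplier of $(P'_k)$, let $m=\int\mu$, and put
$$E(l,i)=-2^{-l}+mQ^l-\langle\mu,\varphi_i\rangle-V'_k.$$
This is the value at $A_{l,i}$ of the affine function $I-\langle\mu,G\rangle-V_k'$. We have
$$E(l,i)-E(l-1,i)=2^{-l}\Big(1-\frac m{S_l}\Big),\qquad S_l:=\frac{2^{-l}Q^{1-l}}{1-Q},\qquad S_{l+1}\ge2S_l.\tag{24}$$
By (2), $E\ge0$ at the generators of $U^k$. Write a solution as a convex combination of generators. Then $E$ vanishes at each generator of positive weight. By (23), one of these, say $A_{l,i}$, has $l<l_k$. Since $A_{l+1,i}$ is also a generator, (24) gives
$$m\le S_{l+1}\le S_{l_k}.$$

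We now bound $E$ from below at the points $A_{l,i}$ that are not generators of $U^k$. There are three cases.

1. Let $i\le k$ and $l>l_k$. The increments (24) beyond level $l_k$ are positive, and the first is at least $2^{-l_k-2}$. Hence $E(l,i)\ge2^{-l_k-2}$.

2. Let $i>k$ and $l_i=l_k$. Then $\alpha_i\le\kappa\alpha_k$, and (16) gives
$$E(l,i)\ge E(l,k)+(\varepsilon-\kappa)\alpha_k\|\mu\|\ge(\varepsilon-\kappa)\alpha_k\|\mu\|.$$

3. Let $l_i>l_k$. By (16), (17), (22) and (21),
$$\langle\mu,\varphi_i\rangle\le\frac{2S_{l_k}}{1-\varepsilon}\,Q^{l_k+1}\kappa^{-n}=2^{-l_k}\frac{2Q^2\kappa^{-n}}{(1-\varepsilon)(1-Q)}\le2^{-l_k-3}.$$
By case 1, $E(l,i)=E(l,0)-\langle\mu,\varphi_i\rangle\ge2^{-l_k-3}$.

So $I-\langle\mu,G\rangle-V'_k$ has a positive lower bound on the closed convex hull $K'$ of these points. Both $U^k$ and $K'$ are compact and convex, so $U_{ad}=\operatorname{conv}(U^k\cup K')$. Hence this function is nonnegative on $U_{ad}$ and can vanish only in $U^k$. It follows that $(P_k)$ and $(P'_k)$ have the same value, the same solutions and the same multipliers.

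*The estimates.* Every solution of $(P_k)$ has $t\ge Q^{l_k}\ge q^{k+n}$, and $G(u)=-t$ on a set of measure at least $1/2$. Thus $d_k\ge q^{k+n}/\sqrt2$. By (23) and (21), $\Delta_k>2^{-l_k}\ge2^{-k/n-1}\ge\rho^k/2$. □

**Remark 4** Theorems 3 and 4 are worst-case statements: the operator $F$ depends on the rule, although the cost and $U_{ad}$ do not. For one known operator, a special choice of bases may do better. Also, all our bounds count relaxed problems. We make no claim about the numerical effort of solving them. Indeed, the ratio $M_k/r_k$ plays the role of a penalty parameter, and it grows geometrically by Lemma 3.

## 6. A state-constrained Neumann boundary control problem

Let $\Omega\subset\mathbb R^N$, $N>2$, be a bounded connected Lipschitz domain. Let $h,y_d\in L^2(\Omega)$ and $w_d,\xi_1,\xi_2,\zeta\in L^2(\partial\Omega)$, where $\zeta\ge0$ and $\zeta\not\equiv0$. Following Kogut et al. (2016), we consider the problem
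$$\begin{gathered}\|y-y_d\|^2_{L^2(\Omega)}+\|u-w_d\|^2_{L^2(\partial\Omega)}\to\inf,\\ -\Delta y=h\ \text{ in }\Omega,\qquad\partial_\nu y=u,\quad\xi_1\le u\le\xi_2,\quad0\le y\le\zeta\ \text{ on }\partial\Omega.\end{gathered}\tag{25}$$
We assume that some control between $\xi_1$ and $\xi_2$ satisfies $\int_\Omega h+\int_{\partial\Omega}u=0$, so that $X\ne\emptyset$.

We understand the state equation weakly and take
$$\mathbb Y_1=H^1(\Omega),\qquad\mathbb W=L^2(\partial\Omega)^2,\qquad\Lambda=L^2_+(\partial\Omega)^2,\qquad G(u,y)=(y,\zeta-y)|_{\partial\Omega}.$$
Testing the equation with $y$ gives
$$\|y\|_{H^1(\Omega)}\le C\big(\|h\|_{L^2(\Omega)}+\|u\|_{L^2(\partial\Omega)}+\|y\|_{L^2(\Omega)}\big),\tag{26}$$
and (A1) follows. Condition (A2) is clear, and (A3) holds because $G$ never vanishes. The cost is strongly convex with respect to $|x|^2=\|u\|_{L^2(\partial\Omega)}^2+\|y\|_{L^2(\Omega)}^2$. By Lemma 4, the rule (5) reads
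$$b_{k+1}=\Big(\max\Big\{\varepsilon b_{k,1},-\frac{y_k}{r_k}\Big\},\ \max\Big\{\varepsilon b_{k,2},\frac{y_k-\zeta}{r_k}\Big\}\Big),\qquad\|b_{k+1}\|=1.$$

**Theorem 5** *Let $\varepsilon\in(0,1)$. Suppose that the minimizer of the cost on $X$ violates the state constraint. Choose $b_1$ as in Remark 1 and the further bases by (5).*

*(i) If (25) has no admissible pair, then the procedure stops, or $V_k\ge c\,\varepsilon^{-k}$ for all $k$ with some $c>0$.*

*(ii) If (25) has an admissible pair, let $(\bar u,\bar y)$ be its solution. Then*
$$\mathcal E_k:=\|u_k-\bar u\|^2_{L^2(\partial\Omega)}+\|y_k-\bar y\|^2_{H^1(\Omega)}\to0.$$
*If (25) has a multiplier in $L^2(\partial\Omega)^2$, then $\sum\varepsilon^{-k}\mathcal E_k<\infty$ and $\mu_k$ converges strongly to the multiplier of least norm. Otherwise $\|\mu_k\|\to\infty$.*

*(iii) Let $h,\xi_1,\xi_2$ be bounded and let $\zeta$ be Hölder continuous. Suppose that some $\hat x\in X$ satisfies $s\le\hat y\le\zeta-s$ on $\partial\Omega$ with a constant $s>0$. Then there is $\beta\in(0,1)$, depending only on $\Omega$ and the Hölder exponent of $\zeta$, such that*
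$$\mathcal E_k+\Delta_k\le C\,\varepsilon^{k\beta/(\beta+N-1)},$$
*whether or not a square integrable multiplier exists.*

PROOF (i) By Theorem 1 and $V_1>0$, it suffices to prove that $d_*>0$. Suppose that $\operatorname{dist}(G(x^j),\Lambda)\to0$ for some $x^j\in X$. The controls and the traces of the states are then bounded in $L^2(\partial\Omega)$. The energy identity and the Friedrichs inequality bound the states in $H^1(\Omega)$. A weak cluster point is an admissible pair, a contradiction.

(ii) We apply (26) to $x_k-\bar x$, with $h=0$, and use (12). This gives $\mathcal E_k\le C|x_k-\bar x|^2\le C\Delta_k$. The assertions follow from Theorems 1 and 2.

(iii) On a bounded Lipschitz domain there are $\beta\in(0,1)$ and $C$ such that weak solutions of the Neumann problem satisfy
$$\|y\|_{C^{0,\beta}(\overline\Omega)}\le C\big(\|y\|_{L^2(\Omega)}+\|h\|_{L^\infty(\Omega)}+\|u\|_{L^\infty(\partial\Omega)}\big)$$
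(see Nittka, 2011). We decrease $\beta$, if necessary, so that $\zeta\in C^{0,\beta}(\partial\Omega)$. The functions $v_k=\max\{0,-y_k,y_k-\zeta\}$ are then bounded in $C^{0,\beta}(\partial\Omega)$, and $\|v_k\|_{L^2(\partial\Omega)}\le d_k$.

Let $\delta_k=\max v_k$. Then $v_k\ge\delta_k/2$ on a surface ball of radius $c\,\delta_k^{1/\beta}$, whose measure is at least $c'\delta_k^{(N-1)/\beta}$. Hence
$$\delta_k\le Cd_k^{\vartheta},\qquad\vartheta=\frac{2\beta}{2\beta+N-1}<1.$$
The pair $(sx_k+\delta_k\hat x)/(s+\delta_k)$ is admissible for (25). By convexity, $\Delta_k\le C\delta_k\le Cd_k^\vartheta$. Now (9) gives
$$(\Delta_k\Delta_{k+1})^{1/\vartheta}\le Cd_kd_{k+1}\le C\varepsilon^k\Delta_k.$$
Since $\Delta_{k+1}\le\Delta_k$, we obtain $\Delta_{k+1}^{2/\vartheta-1}\le C\varepsilon^k$. The claim follows from $2/\vartheta-1=(\beta+N-1)/\beta$ and $\mathcal E_k\le C\Delta_k$. □

**Remark 5** The pair $\hat x$ in (iii) exists under conditions (82)–(83) of Kogut et al. (2016). These require that $\zeta\ge\alpha>0$, and that the solution $z$ of $-\Delta z=h$ with zero boundary values satisfy $\xi_1\le\partial_\nu z\le\xi_2$. One can then take $\hat x=(\partial_\nu z,\,z+\alpha/2)$ and $s=\alpha/2$.
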